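\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\aI}{a_{\mathrm{I}}}
\newcommand{\aII}{a_{\mathrm{II}}}
\DeclareMathOperator{\Vol}{Vol}

\title{A Short Proof of the Full Recovery Minimum\\
in the Labeled Coupon Collector Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Labeled Coupon Collector Problem, $n$ coupons carry distinct labels,
and a sample shows $k<n$ coupons and their labels without showing how they
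are matched. Tan, Bar-Lev, Gabrys, Yakhini, and Siegel determined the least
number of samples that can reveal the whole matching, both when the label set
is known (Type-I) and when it is not (Type-II). We give a short,
self-contained proof of their theorem. We show that $m$ samples can suffice if
and only if two evident inequalities hold, one counting the ones of the
incidence matrix and one counting its zeros. One argument proves this in both
settings and for all parameters, and every case of the theorem then follows by
counting.
\end{abstract}

\section{Introduction}

The Coupon Collector Problem asks how many random draws it takes to see each
of $n$ coupons~\cite{Feller}. In its group drawing version, each draw consists
of $k$ different coupons~\cite{Stadje}, and the luckiest collector finishes
after $\ceil{n/k}$ draws.

Tan, Bar-Lev, Gabrys, Yakhini, and Siegel~\cite{Tan} study the \emph{Labeled
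Coupon Collector Problem} (LCCP), in which each draw also shows the labels of
its $k$ coupons, in no particular order. The collector has to work out which
label belongs to which coupon. The set of labels is given beforehand in the
Type-I setting, but not in the Type-II setting. The main theorem
of~\cite{Tan}, Theorem~29 there, determines for all $n>k\ge1$ the least
numbers of samples, $\aI(n,k)$ and $\aII(n,k)$, with which the collector can
succeed. Our purpose is to simplify its proof.

The Type-I problem is R\'enyi's problem on separating systems~\cite{Renyi}.
Katona~\cite{Katona} reduced it to a system of integer constraints, and showed
that for $k<n/2$ nothing is gained by allowing sets of size at most $k$.
Hosszu, Tapolcai, and Wiener~\cite{HTW,WHT} gave an exact counting criterion
for sets of size at most $k<n/2$.\footnote{We rely on the statement of their
result in~\cite[Theorem~1]{BGPV}, and have not examined their proof.}
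The number $\aI(n,k)$ is also the base size of the symmetric group acting on
$k$-sets. Halasi~\cite{Halasi} found it for $n\ge k^2$, and C\'aceres et
al.~\cite{Caceres} for $n>\binom{k+1}{2}$. For all $n\ge2k$, del Valle and
Roney-Dougal~\cite{dVRD} found a counting criterion, and Mecenero and
Spiga~\cite{MS} an inclusion--exclusion formula.

The constructions in~\cite{dVRD,Tan} take as many low-weight columns as
possible for the incidence matrix of the samples, and arrange the last weight
class to be nearly regular. The matrix must then be repaired. Its rows have to
be filled up to weight exactly $k$, and the passage to Type-II in~\cite{Tan}
takes two more arguments, one for $n\ge2k-1$ and one for $n<2k$. Every repair
has to keep the columns distinct.

We avoid these repairs by changing the order of the work. We first choose $n$
distinct columns of length $m$ with exactly $mk$ ones \emph{in total}, paying
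no attention to the rows. This takes only a discrete intermediate value
argument. We then equalize the rows by moving ones inside columns, an exchange
that is standard in the study of hypergraph degree sequences (see,
e.g.,~\cite{KR,Behrens}). The exchange preserves column weights, so Type-II
costs nothing extra, and neither step depends on how $n$ compares with $2k$.
Our contribution is this route and the two-sided criterion that it gives
(Proposition~\ref{prop:criterion}). The exchange is not new, nor are the
counts that evaluate the criterion, which appear in~\cite{HTW,dVRD,Tan}.

Section~\ref{sec:prelim} restates the problem in terms of matrices.
Section~\ref{sec:full} proves the criterion and deduces the theorem, and
Section~\ref{sec:conclusion} concludes. No proof below depends on a cited
result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Statement and Notations}

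Write $[n]=\{1,\dots,n\}$ for the coupons, and let $f:[n]\to L$ be an unknown
bijection onto the labels. A \emph{sample} is a pair of sets $(S,f(S))$ with
$S\subseteq[n]$ and $|S|=k$. For $n>k\ge1$, let $\aI(n,k)$ be the least
$m\ge1$ such that some $m$ samples determine $f$ when $L$ is known. Define
$\aII(n,k)$ in the same way when $L$ is unknown. Every finite sequence of
samples has positive probability, so these are the smallest possible values of
the random collection time. We also allow $n=k=1$, where $\aII(1,1)=1$.

The \emph{weight} of a binary vector is its number of ones. We write
$\Vol_2(r,m)=\sum_{\ell=0}^{r}\binom{m}{\ell}$, with $\Vol_2(-1,m)=0$.

\subsection{Connection to Separating Systems}

\begin{definition}
The \emph{draw matrix} of $S_1,\dots,S_m\subseteq[n]$ is the binary
$m\times n$ matrix $M$ with $M_{ij}=1$ exactly when $j\in S_i$. A
\emph{Type-I $(m,n,k)$-matrix} is a binary $m\times n$ matrix whose rows have
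weight $k$ and whose columns are distinct. It is a \emph{Type-II
$(m,n,k)$-matrix} if its columns are also nonzero.
\end{definition}

Distinct columns mean that the $S_i$ form a separating system, and nonzero
columns mean that they cover $[n]$. We recall the reduction
in~\cite[Theorem~5]{Tan}, with a proof.

\begin{lemma}\label{lem:reduction}
The number $\aI(n,k)$ (resp.\ $\aII(n,k)$) is the least $m$ for which a Type-I
(resp.\ Type-II) $(m,n,k)$-matrix exists.
\end{lemma}

\begin{proof}
Column $j$ of the draw matrix records the samples that show coupon $j$, and
equally those that show the label $f(j)$. If two columns agree, interchanging
the two labels changes no sample, so $f$ is not determined. If the columns are
distinct, these records match each known label to its coupon. All labels are
known in the Type-I setting. In the Type-II setting, they are all known
exactly when no column is zero.
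\end{proof}

\section{Full Recovery Minimum}\label{sec:full}

We first decide when an $(m,n,k)$-matrix of each type exists, and then
minimize over $m$. Throughout, $m$, $n$, and $k$ are positive integers.

\subsection{Fundamental Results}

\begin{definition}
List the vectors of $\mathbb{F}_2^m$ in order of nondecreasing weight,
breaking ties arbitrarily. Let $W_m(n)$ be the total weight of the first $n$
vectors, with $W_m(n)=\infty$ if $n>2^m$.
\end{definition}

Thus $W_m(n)$ is the least number of ones in $n$ distinct vectors. By
complementation it is also the least number of zeros, and this is attained by
the last $n$ vectors of the list.

\begin{proposition}\label{prop:criterion}
A Type-I $(m,n,k)$-matrix exists if and only if
\begin{equation}\label{eq:I}
W_m(n)\le mk \quad\text{and}\quad W_m(n)\le m(n-k).
\end{equation}
A Type-II $(m,n,k)$-matrix exists if and only if
\begin{equation}\label{eq:II}
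W_m(n+1)\le mk \quad\text{and}\quad W_m(n)\le m(n-k).
\end{equation}
\end{proposition}

\begin{proof}
In the Type-II case, delete the zero vector from the list. If the list has
fewer than $n$ vectors, there is no matrix and the first inequality fails.
Otherwise, its first $n$ vectors have total weight $W_m(n)$ for Type-I and
$W_m(n+1)$ for Type-II, and its last $n$ vectors have total weight
$mn-W_m(n)$. In both cases, then, the condition reads
\[
\text{weight of the first $n$ vectors}\ \le\ mk\ \le\
\text{weight of the last $n$ vectors}.
\]
This is necessary, since the matrix has $mk$ ones. We prove sufficiency in two
steps.

\emph{Step 1: the total weight.} Choose the first $n$ vectors. Unless the
chosen vectors are the last $n$, one of them is directly followed in the list
by an unchosen vector. Replace it by that vector, and repeat. The process ends
at the last $n$ vectors, and each move raises the total weight by $0$ or $1$.
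At some moment, therefore, the total weight is exactly $mk$. Take the vectors
chosen at that moment as the columns of $M$.

\emph{Step 2: the rows.} The average row weight of $M$ is $k$. If not all rows
have weight $k$, some row $i$ has weight above $k$ and some row $j$ has weight
below $k$. In rows $(i,j)$, more columns then read $(1,0)$ than $(0,1)$.
Swapping entries $i$ and $j$ is injective, so it sends some column that reads
$(1,0)$ to a vector that is not a column of $M$. Make the swap in that column
only. The columns remain distinct and keep their weights, and rows $i$ and $j$
each come one closer to weight $k$. Repeat until all rows have weight $k$.
\end{proof}

\begin{example}
Take Type-II with $(m,n,k)=(4,7,3)$. Writing vectors by their supports, let
the list begin $1,2,3,4,12,13,14$, of total weight $10$. In Step~1, moving the
seventh vector to the end of the list brings the total to $12$ and gives the
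matrix on the left:
\[
\begin{bmatrix}
1&0&0&0&\mathbf{1}&1&1\\
0&1&0&0&1&0&1\\
0&0&1&0&0&1&1\\
0&0&0&1&\mathbf{0}&0&1
\end{bmatrix}
\longrightarrow
\begin{bmatrix}
1&0&0&0&\mathbf{0}&1&1\\
0&1&0&0&1&0&1\\
0&0&1&0&0&1&1\\
0&0&0&1&\mathbf{1}&0&1
\end{bmatrix}.
\]
Step~2 moves a one from row $1$ to row $4$. A swap in column $1$ would
duplicate column $4$, but the swap in column $5$ is allowed and finishes the
construction.
\end{example}

The relations between the two settings now come from comparing \eqref{eq:I}
with \eqref{eq:II}.

\begin{lemma}\label{lem:types}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge2k-1$, both $\aI(n+1,k)$ and $\aII(n,k)$ equal the least
$m$ with $W_m(n+1)\le mk$.
\item[(b)] For $k<n<2k$, each of $\aI(n,k)$, $\aI(n,n-k)$, and $\aII(n,k)$
equals the least $m$ with $W_m(n)\le m(n-k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In every case the stated inequality is one of the two required by
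Proposition~\ref{prop:criterion}, and we check that it implies the other. For
Type-I this is immediate, since $k\le n+1-k$ in (a) and $n-k<k$ in (b).
Consider Type-II.

(a) If $n\ge2k$, then $W_m(n)\le W_m(n+1)\le mk\le m(n-k)$. If $n=2k-1$, then
$2k\le2^m$ because $W_m(n+1)$ is finite. The zero vector together with $k-1$
complementary pairs of nonzero vectors shows that $W_m(n)\le m(k-1)=m(n-k)$.

(b) We have $W_m(n)\le m(n-k)<mn/2$, while the whole list has average weight
$m/2$. Hence $n<2^m$, and $W_m(n+1)\le W_m(n)+m\le m(n-k+1)\le mk$.
\end{proof}

\subsection{Full Characterization}

It remains to solve the inequality $W_m(n+1)\le mk$. Fix $k$. For
$m\ge\ceil{\log_2 2k}$, let $r$ be the least integer with
$\Vol_2(r,m-1)\ge k$, so that $0\le r\le m-1$. The thresholds of~\cite{Tan}
are
\begin{equation}\label{eq:nm}
n_m=\Vol_2(r,m)-1+\floor{\frac{m(k-\hat k_m)}{r+1}},
\qquad\text{where }\hat k_m=\Vol_2(r-1,m-1).
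\end{equation}

\begin{lemma}\label{lem:threshold}
For $m\ge\ceil{\log_2 2k}$, we have $W_m(n+1)\le mk$ if and only if
$n\le n_m$.
\end{lemma}

\begin{proof}
Counted coordinate by coordinate, the vectors of weight at most $t$ have total
weight $m\Vol_2(t-1,m-1)$. This is $m\hat k_m<mk$ for $t=r$, and at least $mk$
for $t=r+1$. So the longest initial segment of the list with total weight at
most $mk$ consists of all $\Vol_2(r,m)$ vectors of weight at most $r$ and
$\lfloor m(k-\hat k_m)/(r+1)\rfloor$ vectors of weight $r+1$. Its length is
$n_m+1$.
\end{proof}

We can now prove \cite[Theorem~29]{Tan}. Part~(b) is stated there for
$2k-1\le n_{m-1}<n\le n_m\le\binom{k+1}{2}$, which the form below includes.

\begin{theorem}\label{thm:main}
Let $n,k$ be positive integers, and define $n_m$ for $m\ge\ceil{\log_2 2k}$
by~\eqref{eq:nm}.
\begin{enumerate}
\item[(a)] For $n\ge\binom{k+1}{2}$, we have
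$\aI(n+1,k)=\aII(n,k)=\ceil{\frac{2n}{k+1}}$.
\item[(b)] For $n\ge2k-1$, we have
\[
\aI(n+1,k)=\aII(n,k)=\min\{m\ge\ceil{\log_2 2k}: n\le n_m\}.
\]
This value is $m$ whenever $n_{m-1}<n\le n_m$.
\item[(c)] For $k<n<2k$, we have $\aI(n,k)=\aII(n,k)=\aI(n,n-k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\binom{k+1}{2}\ge2k-1$, Lemma~\ref{lem:types}(a) applies. The list
begins with one vector of weight $0$, then $m$ of weight $1$, then
$\binom m2$ of weight $2$. Hence
\[
W_m(n+1)\ge 2n-m,\qquad\text{with equality if } m\le n\le\tbinom{m+1}{2}.
\]
Thus $W_m(n+1)\le mk$ forces $m\ge 2n/(k+1)$. For $m=\ceil{2n/(k+1)}$ we have
$k\le m\le n$, and so $n\le m(k+1)/2\le\binom{m+1}{2}$. The case of equality
then gives $W_m(n+1)=2n-m\le mk$.

(b) The inequality $W_m(n+1)\le mk$ forces $2^m\ge n+1\ge2k$, so the formula
follows from Lemmas~\ref{lem:types}(a) and~\ref{lem:threshold}. Now let
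$n_{m-1}<n\le n_m$, so that $\aII(n,k)\le m$. If fewer than $m$ rows sufficed,
repeating a row as needed would give a Type-II $(m-1,n,k)$-matrix. Then
$n\le n_{m-1}$ by \eqref{eq:II} and Lemma~\ref{lem:threshold}, a
contradiction.

(c) This is Lemma~\ref{lem:types}(b).
\end{proof}

\begin{remark}
Steps~1 and~2 are the only places where a matrix is built, and the only later
change to one is the repetition of a row. They do the work of the following
arguments in~\cite{Tan}:
\begin{itemize}
\item the construction of almost regular matrices from cyclic orbits
(Proposition~23 and the Appendix);
\item the correction of deficient rows (in Lemma~24);
\item the two transfers of ones between columns that relate the settings
(Lemma~11);
\item the monotonicity results (Lemmas~15 and~16).
\end{itemize}
The proof in~\cite{dVRD}, for Type-I with $n\ge2k$, invokes a theorem on
degree sequences from~\cite{Behrens}, and the equivalence between sets of size
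at most $k$ and exactly $k$ from~\cite{Halasi}. That equivalence is also
needed to apply the criterion of~\cite{HTW} to the LCCP. Here it is a
consequence: a matrix with distinct columns and rows of weight at most $k$ has
$W_m(n)\le mk$, which for $n\ge2k$ implies~\eqref{eq:I}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In both settings of the LCCP, the total numbers of ones and zeros in the draw
matrix are the only obstacles to full recovery with $m$ samples. The
characterization of $\aI(n,k)$ and $\aII(n,k)$ is an evaluation of these two
conditions, and the proof constructs an optimal sequence of samples for every
$n>k\ge1$.

We have not treated the separate results of~\cite{Tan} on upper bounds and on
partial recovery. It would be natural to try the same method on partial
recovery, where the formula stated for the flooded regime needs an amendment.
For recovering four of $n=5$ labels with $k=4$, that formula gives
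$\aI(4,3)=3$. However, three samples omit at most three coupons, so two
coupons share the all-ones column and at most three labels are determined.

\end{document}
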